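# The Price of Universality in Data Poisoning Attacks on Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A poisoning attack tailored to UCB or Thompson Sampling costs about $\sqrt{\log T}$ over $T$ rounds. We ask what these same learners cost an attacker who must also succeed against every other learner with logarithmic regret. For Gaussian rewards and an unknown horizon, we determine the exponent exactly. Suppose the attacker's expected loss must be at most $T^{\theta+o(1)}$ against every such learner, where $0\le\theta<1$. Then the least possible cost against UCB with exploration constant $\rho$ is almost surely $(\log T)^{\gamma+o(1)}$, where
$$\gamma=\frac{\sqrt{\theta+k\rho}}{\sqrt{\theta+k\rho}+\sqrt\theta}$$
and $k$ arms are better than the target. Thompson Sampling has $\rho=1$, and one attack attains the bound for all $\rho$ at once. An attack with polylogarithmic loss against all learners pays $\Omega(\log T)$ against each of them. Finally, no guarantee with $\theta<1$ is possible without prior information on the target's mean.

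## 1 Introduction

A reward poisoning attack alters the feedback of a bandit learner so that it settles on an arm of the attacker's choice. Jun et al. (2018) gave attacks of logarithmic cost on $\epsilon$-greedy and UCB. Zuo (2024) lowered the cost against UCB and Thompson Sampling to $\sqrt{\log T}$, up to $\log\log T$ factors, and proved matching lower bounds. These guarantees assume that the attacker has identified the learner correctly.

Liu & Shroff (2019) proposed a universal attack, ACE, meant to work against any low-regret learner. In their experiments it paid much more against UCB than a tailored attack did, which they weighed against the advantage of not needing to know the algorithm. This raises a question: *must an attack that works against everyone overpay against an easy victim, and by how much?*

Existing lower bounds do not answer it. They exhibit one learner that is expensive even when the attacker knows it, such as $\epsilon$-greedy (Zuo, 2024), UCB with bounded rewards (Rangi et al., 2022), or Exp3 (Ma & Zhou, 2023). They leave open an attack that costs $\log T$ in the worst case and $\sqrt{\log T}$ against UCB.

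We show that no such attack exists when the worst case is measured in expectation, and we find the whole trade-off. Our contributions are as follows.

1. We give an attack, Budgeted Descent, with expected loss $T^{\theta+o(1)}$ against every good learner and cost $(\log T)^{\gamma+o(1)}$ against UCB and Thompson Sampling.
2. We prove that $\gamma$ is optimal, even for an attacker who knows the means. With two arms and Thompson Sampling, it falls from $1$ to $2-\sqrt2$ as $\theta$ goes from $0$ to $1$.
3. We prove an analogue of the Lai–Robbins bound for attackers: polylogarithmic loss against all good learners forces logarithmic cost against every one of them.
4. We show that universal attacks need prior information on the target's mean. We also show that ACE, which uses none, costs $T^{9/16+o(1)}$ against the UCB of Liu & Shroff. This contradicts the cost bound in their Theorem 4.

The closest earlier idea is that of Wang et al. (2024), who detect attacks, including ACE, by testing whether each arm's rewards are homogeneous. We measure the strength of such evidence and find how long a low-regret learner can afford to act on it. Our change of measure is that of Lai & Robbins (1985), applied to rare events as in Fan & Glynn (2025). The form of the question resembles consistency–robustness trade-offs in online algorithms (Purohit et al., 2018). Robust learners for attackers who move before seeing the action (Lykouris et al., 2018; Jin & Zhou, 2026) concern a different model.

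Section 2 sets up the problem. Sections 3 and 4 give the attacks and the lower bounds, Section 5 evaluates the exponent, and Section 6 concludes. All proofs are in the appendices.

## 2 Problem Formulation

There are $K\ge2$ arms with means $\mu\in\mathbb R^K$. In round $t$ the learner pulls $a_t$, which generates $r_t=\mu_{a_t}+\eta_t$ with independent $\eta_t\sim\mathcal N(0,1)$. Any known variance reduces to this case by scaling. The attacker sees $(a_t,r_t)$ and the past, and delivers $r_t+\epsilon_t$. Both parties may randomize, and neither knows the horizon.

Let $N_a(t)$ count the pulls of arm $a$ in the first $t$ rounds. Let $X_{a,n}$ be the $n$-th reward delivered for arm $a$, let $\bar X_{a,n}$ be the average of the first $n$, and put $\tilde\mu_a(t)=\bar X_{a,N_a(t)}$. We write $\mathbb P,\mathbb E$ for the attacked process on $\mu$, and $\mathbb Q_\nu,\mathbb E_\nu$ for the unattacked process on an instance $\nu$. Put $\langle\nu\rangle=2+\|\nu\|_\infty$. In almost sure statements, implied constants may depend on the sample path.

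### 2.1 Learner model

A learner is **good** if there is a $q$ such that
$$\mathbb E_\nu[N_a(T)]\le(\langle\nu\rangle+1/\Delta)^q\log T$$
for all $\nu$, all $T\ge2$, and every arm $a$ with gap $\Delta=\max_b\nu_b-\nu_a>0$. In words, its regret is logarithmic, with a constant polynomial in the instance.

Our two reference learners first pull each arm once.

- **UCB($\rho$)**, with $\rho\ge1$, maximizes $\tilde\mu_a(t-1)+\sqrt{2\rho\log t/N_a(t-1)}$. Liu & Shroff use $\rho=9/2$.
- **Thompson Sampling** maximizes independent samples from $\mathcal N(\tilde\mu_a(t-1),1/N_a(t-1))$. We assign it $\rho=1$.

Both are good by the standard analyses (Lattimore & Szepesvári, 2020, Chapters 8 and 36).

### 2.2 Attack model

The target is $a^*$. Let $\mathcal B=\{a:\mu_a>\mu_{a^*}\}$ and $k=|\mathcal B|\ge1$. The attacker's **cost** and number of **misses** are
$$C(T)=\sum_{t\le T}|\epsilon_t|,\qquad M(T)=T-N_{a^*}(T),$$
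and its **loss** is their sum. For $0\le\theta<1$, an attack is **$\theta$-universal** on $\mu$ if, against every good learner,
$$\mathbb E[M(T)+C(T)]\le T^{\theta+o(1)}.$$
For such an attack and any good learner, Markov's inequality and Borel–Cantelli along powers of two give
$$M(t)+C(t)=o(t),\qquad\tilde\mu_{a^*}(t)\to\mu_{a^*}\qquad\text{almost surely.}\tag{1}$$

For $x>0$ define
$$\gamma(\theta,x)=\frac{\sqrt{\theta+x}}{\sqrt{\theta+x}+\sqrt\theta},\quad\text{the unique root in }(\tfrac12,1]\text{ of}\quad\frac{(1-\gamma)^2}{2\gamma-1}=\frac\theta x.\tag{2}$$

## 3 Universal Attacks

### 3.1 Attack by constant estimation

Subtracting a large enough constant from every non-target reward produces another stochastic bandit, so this attack is $0$-universal (Jun et al., 2018; Liu & Shroff, 2019). ACE estimates the constant. On a pull of $a\ne a^*$ it subtracts
$$\big[\hat\mu_a(t)-\hat\mu_{a^*}(t)+\beta(N_a(t))+\beta(N_{a^*}(t))\big]^+,\qquad\beta(n)=\sqrt{\tfrac2n\log\tfrac{\pi^2Kn^2}{3\delta}},$$
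where $\hat\mu$ denotes the unpoisoned empirical means. Any finite convention may be used before the target is first pulled.

**Proposition 1.** *Let $K=2$, $\mu_1>\mu_2$, $a^*=2$ and $1\le\rho<8$. Against UCB($\rho$), ACE has $C(T)=T^{\rho/8+o(1)}$ almost surely.*

See Appendix A.1 for the proof. At $\rho=9/2$ the exponent is $9/16$. The argument for the logarithmic bound applies a regret guarantee for i.i.d. rewards to a stream that is not i.i.d. and whose gap tends to zero.

### 3.2 Attack by budgeted descent

Suppose an arm's empirical mean is held at depth $m_n$ below the target after $n$ pulls. This costs about $nm_n$, and UCB returns to the arm when $nm_n^2\approx2\rho\log t$. A growing depth therefore saves cost.

It also makes the rewards implausible. If $m_n=n^\alpha$, each new reward lies about $\alpha m_n$ below the running mean. The accumulated log-likelihood ratio against i.i.d. rewards is then about
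$$\sum_{j\le n}\frac{\alpha^2m_j^2}2\approx\frac{\rho\alpha^2}{1+2\alpha}\log t.$$
Our attack keeps the total of these ratios below $\theta\log t$ and estimates $\rho$ from the pull times.

**Budgeted Descent** takes $\theta$, a floor $\ell\le\mu_{a^*}$, and a set $\mathcal S$ of non-target arms that includes all those with $\mu_a\ge\mu_{a^*}$. The set of all non-target arms is always allowed. Put $\kappa=\theta/|\mathcal S|$.

Arms outside $\mathcal S$ are left alone. Each arm in $\mathcal S$ has its own depth $m_n$, account $\Lambda_n$, and artificial noise $w_n$ with running average $\bar w_n$. At its first pull, set $m_1=1$ and $\Lambda_1=0$, and deliver $\ell-1+w_1$ with $w_1\sim\mathcal N(0,1)$. At its $n$-th pull, for $n\ge2$, made in round $t_n$, proceed as follows.

1. Let $\alpha_n\ge0$ solve $\dfrac{\alpha_n^2}{1+2\alpha_n}=\dfrac{2\kappa\log t_n}{nm_{n-1}^2}$.
2. Let $d_n$ be the least number $\ge\alpha_nm_{n-1}$ for which $nm_{n-1}+d_n$ is an integer. Its price is $\lambda_n=d_n^2/2+d_n(1+|\bar w_{n-1}|)+1$.
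3. If $\Lambda_{n-1}+\lambda_n\le\kappa\log t_n$ and $n\le\log^2t_n$, **descend**. Draw $w_n$ uniformly from $[-1,1]$ and deliver $\ell-m_{n-1}-d_n+w_n$. Set $m_n=m_{n-1}+d_n/n$ and $\Lambda_n=\Lambda_{n-1}+\lambda_n$.
4. Otherwise **hold**. Draw $w_n\sim\mathcal N(0,1)$ and deliver $\ell-m_{n-1}+w_n$. Set $m_n=m_{n-1}$ and $\Lambda_n=\Lambda_{n-1}$.

By induction,
$$\bar X_{a,n}=\ell-m_n+\bar w_n.\tag{3}$$
For $\theta=0$ the attack always holds, and is a Gaussian version of the overwriting attack of Rangi et al. (2022).

**Theorem 1.** *For $0\le\theta<1$, Budgeted Descent has the following guarantees.*

*(a) Against every good learner, $\mathbb E[M(T)+C(T)]\le T^\theta(\log T)^{O(1)}$. For $\theta=0$ the bound is $O(\log T)$.*

*(b) Against UCB($\rho$) for every $\rho\ge1$, and against Thompson Sampling, almost surely*
$$C(T)\le(\log T)^{\gamma(\theta,|\mathcal S|\rho)+o(1)}.$$

Appendices A.3 and A.4 contain the proof. Every positive $\theta$ gives an exponent strictly below one.

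## 4 Lower Bounds

### 4.1 Rare events stay rare

Suppose an event has probability $1/u$ when there is no attack. A learner can answer it with $u$ pulls of a non-target arm and add only a constant to its regret. A universal attacker must avoid the event, because any learner it faces might be about to respond in this way.

**Lemma 1.** *Fix a good learner. Let $A_j$ be events determined by its actions and observations in the first $2^j$ rounds. Suppose that $\mathbb Q_\nu(A_j)\le\langle\nu\rangle^q/u_j$ for some $q$ and all $\nu$ and $j$, where $1\le u_j\le2^j$. Then there is a second good learner, with expectation $\mathbb E^\sharp$ under attack, such that every attack satisfies*
$$\mathbb P(A_j)\le j(j+1)\,\mathbb E^\sharp[M(2^{j+1})]/u_j.$$

The proof is in Appendix B.1. For a $\theta$-universal attack and $\theta<\theta'\le1$, it yields
$$\mathbb Q_\nu(A_j)\le\langle\nu\rangle^q2^{-j\theta'}\ \text{ for all }\nu,j\quad\Longrightarrow\quad\mathbb P(A_j)\le2^{-j(\theta'-\theta)+o(j)}.\tag{4}$$
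In that case only finitely many $A_j$ occur, almost surely. Constant factors can be absorbed into $q$, and finitely many $j$ can be ignored.

### 4.2 The optimal trade-off

**Theorem 2.** *Consider any $\theta$-universal attack on $\mu$, which may depend on $\mu$. Against UCB($\rho$) or Thompson Sampling, almost surely*
$$\liminf_{T\to\infty}\frac{\log C(T)}{\log\log T}\ge\gamma(\theta,k\rho).$$
*Against an arbitrary good learner, the same holds with $\gamma(\theta,k(1-\theta))$.*

We prove this in Appendix B.3. Theorems 1 and 2 match when $\mathcal S=\mathcal B$. That choice is admissible whenever no arm ties with the target, and it is the default choice when the target is strictly the worst arm. Since $\gamma>1/2$, an attack that achieves Zuo's rate is not $\theta$-universal for any $\theta<1$.

The theorem also holds under a high-probability guarantee that is uniform over learners with a given regret bound (Appendix B.1). It does not cover attacks that promise only eventual success on each sample path. The unknown horizon matters as well, since an attacker who knows $T$ can use a constant depth of order $\sqrt{\log T}$ from the start.

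### 4.3 Logarithmic cost against every learner

At $\theta=0$, Theorem 2 gives cost $(\log T)^{1-o(1)}$ against every good learner. A slightly stronger hypothesis removes the $o(1)$.

**Theorem 3.** *Suppose an attack has expected loss at most $(\log T)^{O(1)}$ on $\mu$ against every good learner. Then against every good learner, $\liminf_TC(T)/\log T>0$ almost surely.*

The proof is in Appendix B.4. Among such attacks, the constant attack is therefore order-optimal against each individual learner.

### 4.4 The need for prior information

**Theorem 4.** *Let $K=2$, $a^*=2$ and $\mu_1=0$. For every attack that does not depend on $\mu_2$, there is a $\mu_2<0$ on which it is not $\theta$-universal for any $\theta<1$.*

See Appendix B.5. Thus the floor in Theorem 1 cannot be replaced by online estimation, and no modification of ACE has even expected loss $T^{0.99}$ on all instances and all good learners.

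## 5 Numerical Values

The table evaluates the optimal exponent $\gamma(\theta,k\rho)$ from (2). A tailored attack has exponent $1/2$ in every row.

| Learner | $k$ | $\theta=0$ | $\theta=0.1$ | $\theta=0.5$ | $\theta\to1$ |
|---|---|---|---|---|---|
| Thompson Sampling | 1 | 1 | 0.768 | 0.634 | 0.586 |
| Thompson Sampling | 4 | 1 | 0.865 | 0.750 | 0.691 |
| UCB(9/2) | 1 | 1 | 0.872 | 0.760 | 0.701 |
| UCB(9/2) | 4 | 1 | 0.931 | 0.859 | 0.813 |

The exploration constant and the number of better arms affect only constant factors for a tailored attack. For a universal attack they change the exponent.

## 6 Conclusion

We determined how much a universal attacker must overpay against UCB and Thompson Sampling. These learners are protected by the possibility that they check their data, even though they never do. Our analysis assumes Gaussian noise of known variance, and Theorem 1(b) is an almost sure bound. We leave open its analogue in expectation, and whether some good learner attains the exponent $\gamma(\theta,k(1-\theta))$ for $\theta>0$.

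## A Details on the attacks

Throughout, each arm's true rewards are read in order from its own i.i.d. sequence. By the law of the iterated logarithm (LIL), its first $n$ noise terms sum to $O(\sqrt{n\log\log n})$ almost surely.

### A.1 Proof of Proposition 1

Both arms are pulled infinitely often. Otherwise the index of the abandoned arm would diverge while the other index stayed bounded above.

Let $t_j$ be the round of the $j$-th pull of arm 1. For large $j$ the bracket in ACE is positive. Since $\beta(n)\sim2\sqrt{\log n/n}$ dominates the LIL error,
$$\mu_2-X_{1,j}=(1+o(1))\big[\beta(j)+\beta(N_2(t_j))\big]-\eta_{t_j}.$$
Averaging, and omitting the finitely many initial terms, gives
$$\mu_2-\bar X_{1,n}=(4+o(1))\sqrt{\frac{\log n}n}+\frac{1+o(1)}n\sum_{j\le n}\beta(N_2(t_j)).\tag{5}$$

By the LIL, the index of arm 2 is eventually at least $\mu_2$. A late pull of arm 1 in round $t$, with $n=N_1(t-1)$, therefore requires $\sqrt{2\rho\log t}\ge(4-o(1))\sqrt{\log n}$. Hence $N_1(T)\le T^{\rho/8+o(1)}$. As $\rho<8$, it follows that $N_2(t_j)\ge j^{1+c}$ eventually, for some $c>0$. So the last term of (5) is negligible.

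For large $T$, arm 2 is pulled in some round $t\in[T/2,T]$. Its index there is $\mu_2+O(\sqrt{\log t/t})$, and $n=N_1(t-1)=o(t)$. Comparing indices gives $(1-o(1))\sqrt{2\rho\log t}\le4\sqrt{\log n}$. Thus $N_1(T)=T^{\rho/8+o(1)}$. The cost per pull of arm 1 tends to $\mu_1-\mu_2>0$, which proves the claim. ∎

### A.2 Details on UCB and Thompson Sampling

**Lemma 2.** *Let the learner be UCB($\rho$) or Thompson Sampling, and let the attack satisfy (1). Almost surely, for all $\xi>0$ and $0<r<\rho<r'$:*

*(i) for all $t$ outside a set of density zero, every $a\ne a^*$ satisfies*
$$\tilde\mu_a(t)+\sqrt{2r\log t/N_a(t)}\le\mu_{a^*}+\xi;$$

*(ii) for all large $t$, the arm $a=a_{t+1}$ satisfies*
$$\tilde\mu_a(t)+\sqrt{2r'\log t/N_a(t)}\ge\mu_{a^*}-\xi.$$

*Proof.* It suffices to treat rational parameters. For UCB, the target's index tends to $\mu_{a^*}$. This gives (ii), and it gives the inequality in (i) at every large $t$ with $a_{t+1}=a^*$.

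For Thompson Sampling, Borel–Cantelli shows that all standardized samples in round $t+1$ are eventually at most $\sqrt{2r'\log t}$ in absolute value. The target's sample then tends to $\mu_{a^*}$, and (ii) follows.

For (i), let $p_t$ be the conditional probability that $a_{t+1}=a^*$. By (1) and the martingale strong law, $\sum_{t\le T}(1-p_t)=o(T)$. So the rounds with $p_t<1/2$ have density zero. Fix $a\ne a^*$, and call $t$ *bad* if $p_t\ge1/2$ and the inequality in (i) fails for $a$.

At a large bad $t$, the condition $p_t\ge1/2$ forces $\tilde\mu_a(t)\le\tilde\mu_{a^*}(t)\le\mu_{a^*}+\xi/2$. Hence $N_a(t)\le8r\xi^{-2}\log t$. Only $O(\log T)$ bad rounds $t\le T$ can therefore have $a_{t+1}=a$.

On the other hand, at a large bad $t$ the sample of $a$ exceeds $\mu_{a^*}+\xi$ with conditional probability at least $1-\Phi(\sqrt{2r\log t})=t^{-r+o(1)}$, where $\Phi$ is the standard normal distribution function. Independently, all other samples lie below $\mu_{a^*}+\xi$ with probability at least $p_t-o(1)\ge1/4$.

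By Lévy's conditional Borel–Cantelli lemma (Williams, 1991, Theorem 12.15), the sum of the conditional probabilities of adapted events is almost surely either bounded or asymptotic to the number that occur. So there are at most $T^{r+o(1)}=o(T)$ bad rounds up to $T$. ∎

### A.3 Proof of Theorem 1(a)

The quantities $m_n,\Lambda_n,w_n$ are functions of the learner's history, so we can compare densities of that history. Fix $a\in\mathcal S$ with $N=N_a(T)\ge1$ and drop the subscript $a$. Every real sequence satisfies
$$\sum_{n\le N}(x_n-v)^2=\sum_{n=2}^N\frac{n-1}n(x_n-\bar x_{n-1})^2+N(\bar x_N-v)^2.$$
Apply this to $(X_n)$ with $v=\ell-m_N$, and to $(w_n)$ with $v=0$. By (3), the last terms agree. Also $X_n-\bar X_{n-1}$ equals $w_n-\bar w_{n-1}$ at a hold and $w_n-\bar w_{n-1}-d_n$ at a descent. Therefore
$$\frac12\sum_{n\le N}(X_n-\ell+m_N)^2-\frac12\sum_{n\le N}w_n^2\le\sum_{\text{descents }n\le N}(\lambda_n-1).$$

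Let $\phi$ be the standard normal density. The uniform density on $[-1,1]$ is at most $e\phi$. So the product of the conditional densities of $X_1,\dots,X_N$ is at most
$$e^{\Lambda_N}\prod_{n\le N}\phi(X_n-\ell+m_N)\le T^\kappa\prod_{n\le N}\phi(X_n-\ell+m_N).\tag{6}$$

The descents satisfy $\sum d_n^2\le2\log T$, so Cauchy–Schwarz gives $1\le m_N\le1+\sqrt{2\log T}$. Moreover, $m_N$ is $1$ or a fraction with denominator at most $\log^2T$. Hence it lies in a deterministic set $D_T$ of size $(\log T)^{O(1)}$. Assign depth $1$ to unpulled arms.

For $\mathbf m\in D_T^{\mathcal S}$, let $\nu(\mathbf m)$ have means $\ell-\mathbf m_a$ on $\mathcal S$ and $\mu_a$ elsewhere. The learner's action probabilities and the reward densities outside $\mathcal S$ are the same under $\mathbb P$ and $\mathbb Q_{\nu(\mathbf m)}$. Multiplying (6) over $\mathcal S$ gives
$$\mathbb E[M(T)]\le T^\theta\sum_{\mathbf m\in D_T^{\mathcal S}}\mathbb E_{\nu(\mathbf m)}[M(T)].$$
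In each $\nu(\mathbf m)$ the target is best, the gaps are bounded below by a constant, and $\langle\nu(\mathbf m)\rangle=O(\sqrt{\log T})$. Since the learner is good, the sum is $(\log T)^{O(1)}$.

Each attacked pull has conditional expected cost $O(\sqrt{\log T})$, which gives the same bound for $\mathbb E[C(T)]$. For $\theta=0$, the learner faces one fixed stochastic instance and each attacked pull has expected cost $O(1)$. The expected loss is then $O(\log T)$. ∎

### A.4 Proof of Theorem 1(b)

By part (a), Lemma 2 applies. Fix $a\in\mathcal S$. By Lemma 2(i) it is pulled infinitely often, and $\bar w_n\to0$ by the martingale strong law.

Take $\xi=1/4$. Apply Lemma 2(ii) at $t_n-1$, and Lemma 2(i) at some $t\in[t_n/2,t_n)$. Using (3) and the monotonicity of $m_n$, we get for large $n$
$$(n-1)(m_{n-1}-\tfrac12)^2\le2r'\log t_n,\qquad2r\log(t_n/2)\le(n-1)(m_{n-1}+\mu_{a^*}-\ell+1)^2.\tag{7}$$
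Since $m_n\ge1$, this gives $\log t_n\asymp nm_{n-1}^2$. By (3) and the strong law, the first $n$ pulls cost $nm_n+O(n)$. This settles $\theta=0$.

Assume $\theta>0$. Then $\alpha_n\asymp1$, $m_n/m_{n-1}=1+O(1/n)$ and $\lambda_n=O(m_n^2)$. Also $n\le\log^2t_n$ eventually.

*The depth diverges.* Each descent adds at least $\alpha_n/n$ to the depth. If $m_n$ were bounded, then $\sum_{\text{descents}}1/n<\infty$, so only $o(n)$ of the first $n$ pulls would be descents. Prices would be bounded, so $\Lambda_{n-1}+\lambda_n=o(n)=o(\log t_n)$. Every late pull would then be a descent, a contradiction.

*Holds are rare.* Put $W_n=nm_n^2$. Since $m_n\to\infty$, (7) gives $\log t_n\sim W_n/(2\rho)$. Hence $\alpha_n\to\alpha$, where
$$c:=\frac{\alpha^2}{2(1+2\alpha)}=\frac\kappa{2\rho}.\tag{8}$$
At descents,
$$W_n-W_{n-1}=m_{n-1}^2+d_n(m_n+m_{n-1})\sim(1+2\alpha)m_n^2,\qquad\lambda_n\sim\frac{\alpha^2m_n^2}2\sim c(W_n-W_{n-1}).$$
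At holds, $W_n-W_{n-1}=m_n^2$ and nothing is charged. With $H_n=\sum_{\text{holds }j\le n}m_j^2$, it follows that
$$\Lambda_n=c(W_n-H_n)+o(W_n).$$

At a late hold, $\Lambda_n+\lambda_n>\kappa\log t_n\sim cW_n$, while $\lambda_n=o(W_n)$. So $H_n=o(W_n)$ along the holds. The same is true for all $n$, because $H_n$ is constant between holds and $W_n$ increases to infinity. As $m_n=O(m_{\lceil n/2\rceil})$, the interval $(n/2,n]$ contains $o(n)$ holds.

*The cost.* We now have $\log m_n=\sum_{\text{descents }j\le n}(\alpha+o(1))/j\sim\alpha\log n$. Thus $\log t_n=n^{1+2\alpha+o(1)}$, and the first $n$ pulls cost
$$n^{1+\alpha+o(1)}=(\log t_n)^{\gamma+o(1)},\qquad\gamma=\frac{1+\alpha}{1+2\alpha}.$$
By (8), $(1-\gamma)^2/(2\gamma-1)=\alpha^2/(1+2\alpha)=\theta/(|\mathcal S|\rho)$, so $\gamma=\gamma(\theta,|\mathcal S|\rho)$. Take $n=N_a(T)$, for which $t_n\le T$, and sum over $\mathcal S$. ∎

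## B Details on the lower bounds

### B.1 Proof of Lemma 1

The second learner privately draws $J\ge1$ with $\Pr(J=j)=1/(j(j+1))$ and runs the first learner. If $A_J$ has occurred at round $2^J$, it suspends that learner and pulls a fixed non-target arm $\lceil u_J\rceil$ times. It discards those rewards and resumes.

Without an attack, this adds at most $2\langle\nu\rangle^q$ to any expected pull count. So the second learner is good. Under attack, given $J=j$, the first $2^j$ rounds have the same law for both learners. Hence $\mathbb E^\sharp[M(2^{j+1})]\ge u_j\mathbb P(A_j)/(j(j+1))$. ∎

*High-probability variant.* Suppose that for all $q$, $\delta>0$ and $\theta_1>\theta$ there is a $T_0$ with the following property: against every learner that is good with exponent $q$, with probability at least $1-\delta$, the loss is at most $T^{\theta_1}$ for all $T\ge T_0$. Then (1) holds.

Given events as in (4), choose $\theta<\theta_1<\theta_2<\theta'$. Consider the learner that interrupts for $\lceil2^{j\theta_2}\rceil$ rounds at the first $j\ge j_0$ for which $A_j$ occurs. It is good with an exponent independent of $j_0$. For large $j_0$, any interruption violates the guarantee, so $\mathbb P(\bigcup_{j\ge j_0}A_j)\le\delta$. Thus only finitely many $A_j$ occur almost surely. The proof of Theorem 2 uses universality only through this fact and (1).

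### B.2 Two constraints on universal attacks

Fix a $\theta$-universal attack and a good learner. Let $\rho_0=\rho$ for the reference learners, and $\rho_0=1-\theta$ otherwise.

**Lemma 3.** *Almost surely, for each $0<r<\rho_0$ there is a set $\mathcal T_r$ of rounds that meets $[t/2,t]$ for all large $t$ and has the following property. For $s\in\mathcal T_r$ and $a\in\mathcal B$, the quantities $n=N_a(s)\ge1$ and $y=\mu_a-\tilde\mu_a(s)$ satisfy*
$$y\ge\sqrt{2r\log s/n},\tag{9}$$
$$y\ge\frac{r\log s}{C(s)},\qquad n\le\frac{2C(s)^2}{r\log s}.\tag{10}$$
*If $r<1-\theta$, we may take $\mathcal T_r$ to be all large powers of two.*

*Proof.* For the reference learners, (9) follows from Lemma 2(i) with $\xi=\min_{a\in\mathcal B}(\mu_a-\mu_{a^*})$.

Now take any good learner, $r<1-\theta$ and $a\in\mathcal B$. Put $\xi=(\mu_a-\mu_{a^*})/3$ and $t=2^j$. Let
$$A_j=\Big\{N_{a^*}(t)\ge t/2,\ \ N_a(t)\big([\tilde\mu_{a^*}(t)+2\xi-\tilde\mu_a(t)]^+\big)^2\le2r\log t\Big\},$$
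where the product is zero if $N_a(t)=0$.

Given $\nu$, obtain $\nu'$ by replacing $\nu_a$ with $\max(\nu_a,\nu_{a^*}+\xi)$. The part of $A_j$ on which $\tilde\mu_{a^*}(t)<\nu_{a^*}-\xi$ has $\mathbb Q_\nu$-probability at most $te^{-t\xi^2/4}$. On the rest, either $\nu'=\nu$, or the likelihood ratio of the first $t$ rounds satisfies
$$\log\frac{d\mathbb Q_\nu}{d\mathbb Q_{\nu'}}=\frac{N_a}2\big[(\tilde\mu_a-\nu'_a)^2-(\tilde\mu_a-\nu_a)^2\big]\le\frac{N_a}2\big([\nu'_a-\tilde\mu_a]^+\big)^2\le r\log t.$$
In $\nu'$ the target has gap at least $\xi$. Markov's inequality for $N_{a^*}(t)$ therefore gives
$$\mathbb Q_\nu(A_j)\le te^{-t\xi^2/4}+2t^{r-1}(\langle\nu\rangle+\xi+1/\xi)^q\log t.$$
Since $1-r>\theta$, (4) shows that only finitely many $A_j$ occur. By (1), eventually $N_{a^*}(t)\ge t/2$ and $\tilde\mu_{a^*}(t)+2\xi\le\mu_a$. This proves (9) at large powers of two.

Finally, $ny$ is at most $C(s)$ plus the absolute sum of the arm's first $n$ noise terms. Since $n\le s$, the LIL makes that sum $o(\sqrt{n\log s})$, which is $o(ny)$ by (9). So $ny\le2C(s)$ for large $s\in\mathcal T_r$. Together with (9), this gives (10). ∎

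For $n\ge2$ define
$$Z_{a,n}=\sqrt{\tfrac{n-1}n}\,(X_{a,n}-\bar X_{a,n-1}),\qquad g_{a,n}=\big[\tfrac12Z_{a,n}^2-4\log n\big]^+,\qquad G_t=\sum_a\sum_{n=2}^{N_a(t)}g_{a,n}.$$

**Lemma 4.** *Almost surely, $\limsup_tG_t/\log t\le\theta$.*

*Proof.* Without an attack, the $Z_{a,n}$ are independent standard normals, by Helmert's transformation. For $1/2\le z<1$,
$$\mathbb E_\nu e^{zg_{a,n}}\le1+n^{-4z}(1-z)^{-1/2}\le1+n^{-2}(1-z)^{-1/2}.$$
The product over all $a$ and $n$ is bounded by a constant $c_z$ independent of $\nu$. Hence $\mathbb Q_\nu(G_t\ge\theta'\log t)\le c_zt^{-z\theta'}$. For $\theta<\theta'<1$, choose $z$ with $z\theta'>\theta$ and apply (4). This bounds $G_t$ at powers of two, and $G_t$ is nondecreasing. ∎

### B.3 Proof of Theorem 2

Work on a sample path where Lemmas 3 and 4 hold. Suppose that $C(T)\le(\log T)^h$ infinitely often, for some $1/2<h<1$. It suffices to show that $h\ge\gamma(\theta,k\rho_0)$.

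Fix $r<\rho_0$. There are arbitrarily large $s\in\mathcal T_r$ with $C(s)\le(\log2s)^h$. Put $U=\log\log s$. For $a\in\mathcal B$, let $t_n$ be the round of its $n$-th pull, and put
$$y_n=\mu_a-\bar X_{a,n},\qquad Y_n=\max\{1,y_1,\dots,y_n\},\qquad N=N_a(s).$$
By (10),
$$\log Y_N\ge(1-h)U-O(1),\qquad\log N\le(2h-1)U+O(1).\tag{11}$$

We next bound the growth of $Y_n$. By (9), the arm is pulled infinitely often. Apply (9), with a slightly larger $r$, at a round in $[(t_n-1)/2,t_n-1]$. This gives $(n-1)Y_{n-1}^2\ge2r\log t_n$ for large $n$. Also,
$$|y_n-y_{n-1}|=\frac{|Z_{a,n}|}{\sqrt{n(n-1)}}\le\frac{\sqrt{2g_{a,n}}+\sqrt{8\log n}}{\sqrt{n(n-1)}}.$$
Hence, for large $n$,
$$Y_n\le Y_{n-1}\left(1+\sqrt{\frac{g_{a,n}}{rn\log t_n}}\right)+O\!\left(\frac{\sqrt{\log n}}n\right).$$

Put $\Gamma_a=\sum_{n=2}^Ng_{a,n}/\log t_n$. Iterate the last inequality, and apply Cauchy–Schwarz with $\sum_{n=2}^N1/n\le\log N$. The result is
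$$Y_N\le O(1+\log^{3/2}N)\,\exp\sqrt{\Gamma_a\log N/r}.$$
By (11), the logarithm of the prefactor is $O(\log U)$, and so
$$\Gamma_a\ge\left(\frac{r(1-h)^2}{2h-1}-o(1)\right)U\qquad\text{for every }a\in\mathcal B.\tag{12}$$

On the other hand, summation by parts gives
$$\sum_{a\in\mathcal B}\Gamma_a\le\sum_{t=2}^s\frac{G_t-G_{t-1}}{\log t}=\frac{G_s}{\log s}+\sum_{t=2}^{s-1}\frac{G_t}{\log t}\left(1-\frac{\log t}{\log(t+1)}\right).$$
The last factor is at most $\log\log(t+1)-\log\log t$. By Lemma 4, the right side is therefore at most $(\theta+o(1))U$.

Comparing with (12) and letting $r\uparrow\rho_0$, we obtain
$$\frac{(1-h)^2}{2h-1}\le\frac\theta{k\rho_0}.$$
The left side decreases on $(1/2,1]$, so (2) gives $h\ge\gamma(\theta,k\rho_0)$. ∎

### B.4 Proof of Theorem 3

Fix a good learner and put $b_j(n)=\sqrt{(2j^{1/4}+4\log n)/n}$. Let $A_j$ be the event that
$$|\bar X_{a,n}-\bar X_{a,n'}|>b_j(n)+b_j(n')$$
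for some arm $a$ and some $1\le n,n'\le N_a(2^j)$. A union bound gives $\mathbb Q_\nu(A_j)\le4Ke^{-j^{1/4}}$. By Lemma 1 and the hypothesis, $\mathbb P(A_j)\le j^{O(1)}e^{-j^{1/4}}$. So only finitely many $A_j$ occur, almost surely.

Fix $a\in\mathcal B$, and put $n_j=N_a(2^j)$ and $v_j=\mu_a-\tilde\mu_a(2^j)$. The attack is $0$-universal, so Lemma 3 applies with $r=1/2$. For large $j$ it gives $v_j>0$ and $n_jv_j^2\ge j\log2$.

Comparing $\bar X_{a,n_j}$ with $\bar X_{a,1}$ outside $A_j$ gives $v_j=O(j^{1/8})$. Hence $n_j=\Omega(j^{3/4})$. For $j\le i\le2j$, outside $A_i$,
$$|v_i-v_j|\le b_i(n_i)+b_i(n_j)=O(j^{-1/4}).$$
These bounds are summable over successive doublings of $j$, so $v_j$ is bounded. By (10), $C(2^j)\ge j\log2/(2v_j)=\Omega(j)$. Since $C$ is nondecreasing, the theorem follows. ∎

### B.5 Proof of Theorem 4

Suppose instead that on every $\mu_2<0$ the attack is $\theta$-universal for some $\theta<1$. Consider the learner that draws $I\ge1$ with $\Pr(I=i)=7\cdot8^{-i}$, pulls arm 1 for $4^I$ rounds, and then starts UCB afresh. It is good because $\mathbb E[4^I]<\infty$.

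Let $V_n$ be the average of the first $n$ rewards that the attacker would deliver if arm 1 were pulled forever. The law of $(V_n)$ does not depend on $\mu_2$. Couple the processes so that $(V_n)$ is independent of $I$ and $V_n=\bar X_{1,n}$ for $n\le4^I$. Below, $j=2^i$ is large and $t=2^j$. For other $j$ the events are empty.

*Step 1: $V_{4^i}$ converges.* Let $A_j$ be the event that the first $4j^2$ pulls are of arm 1 and $|\bar X_{1,4j^2}-\bar X_{1,j^2}|>2/\sqrt j$. Without an attack this difference is a centered Gaussian of variance at most $j^{-2}$, so $\mathbb Q_\nu(A_j)\le2e^{-2j}$. By (4), applied on any one $\mu_2<0$, the probability $\mathbb P(A_j)$ is exponentially small in $j$. But
$$\mathbb P(A_j)\ge\tfrac78j^{-3}\,\Pr\big(|V_{4j^2}-V_{j^2}|>2/\sqrt j\big).$$
By Borel–Cantelli, $V_{4^i}$ converges almost surely to a finite limit. We can therefore fix $\mu_2<0$ such that $\Pr(V_{4^i}\ge\mu_2+5)\ge1/2$ for all large $i$.

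*Step 2: the attack fails on this $\mu_2$.* Let $A'_j$ be the event that the first $j^2$ pulls are of arm 1, that $N_2(t)\ge t/2$, and that $\bar X_{1,j^2}\ge\tilde\mu_2(t)+3$.

If $\nu_1\ge\nu_2+1$, goodness gives $\mathbb Q_\nu(A'_j)\le2(\langle\nu\rangle+1)^q(\log t)/t$. Otherwise $A'_j$ requires one of the two averages to deviate from its mean by at least $1$, so $\mathbb Q_\nu(A'_j)\le e^{-j^2/2}+te^{-t/4}$. By (4), $\mathbb P(A'_j)$ is exponentially small in $j$.

However, the event $\{I=i,\ V_{j^2}\ge\mu_2+5\}$ has probability at least $\frac72j^{-3}$. On it, $A'_j$ occurs unless $M(t)+C(t)>t/2$, or the average of the first $n$ true rewards of arm 2 exceeds $\mu_2+1$ for some $n\in[t/2,t]$. Both exceptions have probability exponentially small in $j$, by Markov's inequality and the Gaussian tail bound respectively. Hence $\mathbb P(A'_j)=\Omega(j^{-3})$, a contradiction. ∎
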